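\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\row}[1]{\langle #1 \rangle}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}

\title{Asymptotic Capacity of Finite-Field Matrix Channels\\ with Independent Nonuniform Error Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive-multiplicative matrix channel of Silva, Kschischang and K\"otter describes a network that mixes $n$ packets of length $m$ with $t$ error packets. Its asymptotic capacity is known for uniformly distributed errors. Here the error symbols are independent, with a common full-support distribution of entropy $h$ in $q$-ary units. The field $\Fq$ is fixed and $n,m,t$ grow proportionally. An explicit upper bound on capacity is proved for every such distribution. One-shot codes attain it to leading order when $q$ is prime, and for $q$-ary symmetric errors over any field. For $n\le m/2$, the known expression $(m-n)(n-t)$ is shown to remain valid whenever $h\ge 1-n/m$, and in the two cases just named this threshold is sharp. Under a learning-parity-with-noise assumption, the additional capacity available below the threshold cannot be reached with complexity polynomial in $m$.
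\end{abstract}

\begin{IEEEkeywords}
Channel capacity, learning parity with noise, low-weight errors, matrix channels, network coding, one-shot codes.
\end{IEEEkeywords}

\section{Introduction}

In random linear network coding, a destination sees unknown linear combinations of the source packets and of any corrupt packets that entered the network. With packets written as rows, this gives the channel law
\begin{equation}\label{eq:law}
  Y=AX+DZ
\end{equation}
over $\Fq$. The input $X$ and the output $Y$ are $n\times m$, the $t$ rows of $Z$ are the error packets, and the transfer matrices $A$ and $D$ are known to neither end.

Montanari and Urbanke \cite{MU} studied (\ref{eq:law}) with random errors and a prescribed header. Silva, Kschischang and K\"otter \cite{SKK} allowed arbitrary inputs and took $A$, $D$ and $Z$ to be uniform full-rank matrices, obtaining the \emph{additive-multiplicative matrix channel} (AMMC). Their main result is that, for $n\le m/2$, the capacity is asymptotically $(m-n)(n-t)$ as either the field or the matrices grow. Blackburn and Claridge \cite{BC2} removed the restriction on $n$ and improved the error term: the same expression holds for $2n\le m+t$, and the capacity is about $(m-t)^2/4$ otherwise. Errors of random rank are treated in \cite{BC1}, and chain rings in \cite{Feng}.

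In all of these results the error matrix is uniform once its rank (or shape) is given. This excludes the common situation in which an error packet alters only a fraction of the symbols. Bounds for worst-case symbol errors appear in \cite{WJL,WJ}. For random errors, it is observed in \cite[Sec.~VI-C]{SKK} that nonuniformity cannot lower the capacity, and the gain from low-weight errors is estimated to be roughly the entropy removed from $Z$. That paper also asks whether one-shot codes remain useful for such errors, and how capacity might be approached at low complexity.

This paper extends the large-matrix capacity theorem of \cite{SKK,BC2} to error symbols that are i.i.d.\ with a full-support distribution $\mu$ of entropy $h$. The results are the following.
\begin{itemize}
\item For every such $\mu$, the capacity is at most
\[
  \max_{0\le k\le n-t_h} k(m-t-k)+o(m^2),
\]
where $t_h$ is the smaller of $t$ and the positive root of $x(m-n-t+x)=tmh$. The bound is a strong converse for one-shot codes.
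\item One-shot codes attain this bound if $q$ is prime, or if $\mu$ is constant on the nonzero elements of $\Fq$.
\item For $n\le m/2$, uniformity in the theorem of \cite{SKK} can be weakened to $h\ge1-n/m$. In this range a reduction of the error entropy brings no leading-order gain at all. For the distributions of the previous item, the threshold is exact.
\item If learning parity with noise $\mu$ is hard, then codes of polynomial complexity cannot exceed the uniform-error capacity at leading order.
\end{itemize}
All four statements concern a fixed field and proportionally growing $n,m,t$. We do not treat the limit $q\to\infty$, and we do not refine the known error terms for uniform $Z$.

Nonuniform errors create two difficulties. First, inputs of equal rank are no longer equivalent, so a transmitter might profit from row spaces adapted to the noise. We rule this out by a soft-covering argument, in the spirit of channel resolvability \cite{HV}. Second, at the optimal rate the receiver must account for $t$ error packets from fewer than $t$ unknown combinations of them. This is a finite-field form of overcomplete dictionary learning. Over the reals, statistical-physics calculations predict that such problems become solvable at the parameter-counting bound \cite{Kab}; over finite fields, square mixtures of fixed size are studied in \cite{Yer}. We prove the counting statement that we need with the help of the entropic polynomial Freiman--Ruzsa theorem \cite{GGMT}. That theorem was applied earlier to a capacity problem, for Reed--Muller codes, in \cite{ASSV}.

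Section~\ref{sec:model} defines the channel and states the main theorem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:entropy} computes the entropy of randomly mixed errors, and Section~\ref{sec:codes} uses it to obtain codes. Section~\ref{sec:ext} treats other transfer matrices and complexity, and Section~\ref{sec:conc} concludes.

Logarithms and entropies are to the base $q$. As in \cite{SKK}, $\calT_{n\times m}$ is the set of full-rank $n\times m$ matrices. The row space of $M$ is $\row{M}$, and $x^+=\max\{x,0\}$. For a subgroup $V$, the variable $U_V$ is uniform on $V$ and independent of everything else.

\section{Matrix Channels with Nonuniform Errors}\label{sec:model}

Fix $q$ and a distribution $\mu$ on $\Fq$ with $\min_x\mu(x)>0$, and put $h=H(\mu)$. The \emph{$\mu$-AMMC} is the channel (\ref{eq:law}) in which $A\in\calT_{n\times n}$ and $D\in\calT_{n\times t}$ are uniform, the entries of $Z\in\Fq^{t\times m}$ are i.i.d.\ with law $\mu$, and $A,D,Z,X$ are independent. Its capacity is denoted by $C_\mu$. Throughout, $t\le n$ and $m\to\infty$ with
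\begin{equation}\label{eq:regime}
  n/m\to\lambda>0,\qquad t/n\to\tau\in(0,1],\qquad \lambda\tau<1 .
\end{equation}
This is the infinite-rank limit of \cite{SKK}. A \emph{one-shot code} of rate $R$ has $q^R$ codewords and uses the channel once. Error probabilities are averaged over the codewords.

Call $\mu$ \emph{admissible} if the nonzero scalars $c$ that satisfy $\mu(cx)=\mu(x)$ for all $x$ span $\Fq$ over its prime field. For prime $q$ this always holds. For any $q$ it holds for $q$-ary symmetric errors, in which a symbol is corrupted with some probability in $(0,1)$ and all nonzero error values are equally likely.

Write $a=n-t$ and $b=m-t$. Let $x_0$ be the positive root of $x(m-n-t+x)=tmh$, and define, with $r$ real,
\begin{equation}\label{eq:Cstar}
  t_h=\min\{t,x_0\},\qquad g(k)=\max_{0\le r\le k}r(b-r),\qquad C^*=g(n-t_h).
\end{equation}
Thus $C^*=k^*(b-k^*)$, where $k^*=\min\{n-t_h,\,b/2\}$. Note that $t_h=t$ exactly when $h\ge1-n/m$.

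\begin{theorem}\label{thm:main}
Let $\mu$ have full support, and assume (\ref{eq:regime}).
\begin{enumerate}
\item $C_\mu\le C^*+o(m^2)$. For each $\epsilon>0$, one-shot codes of rate at least $C^*+\epsilon m^2$ have error probability tending to $1$.
\item Suppose that $\mu$ is admissible, or that $h\ge1-\lambda$, or that $\lambda(2-\tau)\ge1$. Then there are one-shot codes of rate $C^*-o(m^2)$ with error probability tending to $0$, and
\[
  C_\mu=C^*+o(m^2).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Assume also that $\lambda(2-\tau)<1$, as is the case when $\lambda\le1/2$. If $h\ge1-\lambda$, then
\[
  C_\mu/(nm)\to(1-\lambda)(1-\tau).
\]
If $h<1-\lambda$ and $\mu$ is admissible, then the limit exists and is strictly larger.
\end{corollary}
\begin{IEEEproof}
Here $b/2-a=\Omega(m)$, so $g(a)=(n-t)(m-n)$. Moreover, $t-t_h$ is $o(m)$ in the first case and $\Omega(m)$ in the second. The claim follows because $r(b-r)$ is strictly increasing for $r\le b/2$.
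\end{IEEEproof}

The formula can be read as follows. An input of rank $k$ carries $k(b-k)$ symbols if the errors can be removed. It also leaves $n-k$ spare rows, each giving $b-k$ symbols of information about the errors. With $t$ spare rows the errors can be cancelled whatever their distribution. Fewer rows suffice when $(n-k)(b-k)$ reaches the error entropy $tmh$.

For example, take $q=2$, $\lambda=1/4$, $\tau=1/2$ and $h=1/2$. The normalized capacity tends to about $0.463$. It is $0.375$ for uniform errors, and adding the full entropy reduction $tm(1-h)$ would give $0.625$.

We will use three standard counting facts (see, e.g., \cite{BC2}). A uniform matrix of any shape has full rank with probability greater than $1/4$. A $k$-dimensional space has at most $4q^{d(k-d)}$ subspaces of dimension $d$. Finally, a uniformly chosen $k'$-dimensional subspace of that space contains a given subspace of dimension $d\le k'$ with probability
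\begin{equation}\label{eq:contain}
  \prod_{i=0}^{d-1}\frac{q^{k'}-q^i}{q^k-q^i}\in\Bigl[\tfrac14q^{-d(k-k')},\;q^{-d(k-k')}\Bigr].
\end{equation}

Let $\nu=\mu^{\otimes m}$ be the law of one error packet. Put $\Delta=\lceil m^{2/3}\rceil$ and $\theta=q\min_x\mu(x)$. A symbol with law $\mu$ can be generated by making it uniform with probability $\theta$, and drawing it from a residual law otherwise. For a subspace $\calX\subseteq\Fq^m$, let $\phi(\calX)$ be the entropy of the coset $z+\calX$, where $z\sim\nu$. A probability is \emph{negligible} if it is $\exp(-\Omega(m^{1/3}))$.

\begin{lemma}\label{lem:noise}
The following hold uniformly over subspaces $\calX$, with $k=\dim\calX$.
\begin{enumerate}
\item[a)] $|\log\nu(z+\calX)+\phi(\calX)|\le\Delta$, except with negligible probability.
\item[b)] $\dim(\calX+\row{Z})\ge\min\{k+t,\,m-\Delta\}$, except with negligible probability.
\item[c)] If $c\in\Fq^t$ has weight at least $\Delta$ and $m$ is large, then $P[cZ=y]\le2q^{-m}$ for every $y$.
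\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Changing one coordinate of $z$ changes every term $\nu(z+x)$, $x\in\calX$, by a factor of at most $\max\mu/\min\mu$. So a) follows from the bounded differences inequality \cite{McD}.

For b) we use an observation of Odlyzko \cite{Odl}. In a subspace of codimension $d$, some $d$ coordinates are functions of the others, so its $\nu$-measure is at most $(\max\mu)^d$. Hence, except with negligible probability, each successive row of $Z$ enlarges the span as long as the codimension is at least $\Delta$.

In c), the coordinates of $cZ$ are independent, and a coordinate is uniform as soon as one of its summands is. Thus $P[cZ=y]\le(q^{-1}+(1-\theta)^\Delta)^m\le2q^{-m}$.
\end{IEEEproof}

By b) with $\calX=0$, the matrix $Z$ has rank $t$ except with negligible probability. Conditioning on this event changes the capacity by $o(1)$. For uniform $\mu$, Theorem~\ref{thm:main} therefore reduces to the infinite-rank capacity formulas of \cite{SKK,BC2}.

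\section{An Upper Bound on Capacity}\label{sec:upper}

For a subspace $\calX$ of dimension at most $n$, let $P_\calX$ be the law of $\tilde X+DZ$, where the $n$ rows of $\tilde X$ are independent and uniform on $\calX$. If $\row{X}=\calX$, then $AX$ is distributed as $\tilde X$ conditioned on $\row{\tilde X}=\calX$. The channel law therefore satisfies
\begin{equation}\label{eq:dom}
  P(y\mid X)\le4P_{\row{X}}(y).
\end{equation}
Similarly, if $D$ were uniform on $\Fq^{n\times t}$, then given $Z$ the rows of $\tilde X+DZ$ would be independent and uniform on $\calV=\calX+\row{Z}$. Hence
\begin{equation}\label{eq:givenZ}
  P_\calX(y\mid Z)\le4q^{-n\dim\calV}\,1\{\row{y}\subseteq\calV\}.
\end{equation}

Say that a nonnegative function $\Lambda$ on $\Fq^{n\times m}$ \emph{covers} $\calX$ if
\[
  \sum_y\bigl(P_\calX(y)-\Lambda(y)\bigr)^+=o(1).
\]
All error terms in this section are uniform in $\calX$. Write $|\Lambda|=\sum_y\Lambda(y)$. Our aim is a single function of total mass $q^{C^*+o(m^2)}$ that covers every subspace. It is assembled from three lemmas.

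\begin{lemma}\label{lem:dim}
For each $k$ there is a function $\Lambda_k$, with $\log|\Lambda_k|\le g(k)+O(\log m)$, that covers every $k$-dimensional subspace.
\end{lemma}
\begin{IEEEproof}
For $Z$ of rank $t$, sum the right side of (\ref{eq:givenZ}) over all $\calV\supseteq\row{Z}$ of dimension at most $t+k$. For other $Z$, take zero. Let $\Lambda_k$ be the expectation over $Z$. There are at most $4(k+1)q^{g(k)}$ such spaces $\calV$, and each contributes mass $4$. By (\ref{eq:givenZ}), the uncovered mass is at most the probability that $Z$ has rank less than $t$.
\end{IEEEproof}

\begin{lemma}\label{lem:flat}
Let $\dim\calX=k$, $\phi=\phi(\calX)$ and $\beta=(b-k)^+$. Then $\calX$ is covered by the constant function $q^{R-nm}$, for some
\[
  R=\max\{a\beta,\;n\beta-t\phi\}+o(m^2).
\]
\end{lemma}
\begin{IEEEproof}
Call a vector $z$ \emph{light} if $\nu(z+\calX)\le q^{-\phi+\Delta}$, and let $\nu'$ be the restriction of $\nu$ to light vectors. The space $\calV=\calX+\row{Z}$ is the union of the cosets $cZ+\calX$, $c\in\Fq^t$. Only $q^{o(m)}$ vectors $c$ have weight less than $\Delta$. Applying Lemma~\ref{lem:noise}c) to the others gives
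\[
  \EE\,\nu'(\calV)\le q^{o(m)}q^{-\phi+\Delta}+2q^{t+k-m}.
\]
By Markov's inequality and Lemma~\ref{lem:noise}, with probability $1-o(1)$ all rows of $Z$ are light and
\begin{equation}\label{eq:good}
  \nu'(\calV)\le q^{-\min\{\phi,\beta\}+o(m)},\qquad\dim\calV\ge m-\beta-\Delta .
\end{equation}
(The first inequality is trivial if $\beta=0$.) Call such a $Z$ \emph{good}.

Since $D$ has full column rank, an output $y$ can arise only from matrices $Z$ with $\calV=\calX+\row{y}$. If any of these is good, then this one space $\calV$ satisfies (\ref{eq:good}), and the good ones have total probability at most $\nu'(\calV)^t$. By (\ref{eq:givenZ}),
\[
  P_\calX[Y=y,\ Z\text{ good}]\le4q^{-n\dim\calV}\nu'(\calV)^t
  \le q^{-nm+n\beta-t\min\{\phi,\beta\}+o(m^2)} ,
\]
which is the required bound.
\end{IEEEproof}

Lemma~\ref{lem:flat} is weakest when $\calX$ hides much of the noise, that is, when $mh-\phi(\calX)$ is large. The next lemma shows that such a subspace can be imitated by subspaces of correspondingly smaller dimension.

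\begin{lemma}\label{lem:thin}
Let $\dim\calX=k$ and $u=mh-\phi(\calX)$. If $k'$ is an integer with $\max\{a,\,k-u+3\Delta\}\le k'\le k$, then $72\Lambda_{k'}$ covers $\calX$.
\end{lemma}
\begin{IEEEproof}
Write $D=T\mat{0\\ I}$ with $T$ uniform on $\calT_{n\times n}$. Under $P_\calX$ we then have $Y=TS$, where $S$ is independent of $T$ and has independent rows. The first $a$ rows, which we call clean, are uniform on $\calX$. The remaining rows $y_1,\dots,y_t$ have law
\[
  p_\calX(y)=q^{-k}\nu(y+\calX).
\]
Let $Q_\calX$ be the law of $S$. Given $S$, choose $\calX'$ uniformly among the $k'$-dimensional subspaces of $\calX$ that contain the clean rows. By symmetry, $\calX'$ is a uniform $k'$-dimensional subspace of $\calX$, and it is independent of $y_1,\dots,y_t$. Put $j=k-k'$.

Fix $i$ and condition on the coset $y_i+\calX$, on which $y_i$ is uniform. Let $\pi$ be $\nu$ conditioned on this coset, and let $\pi'$ be the restriction of $\pi$ to points of mass at most $q^{-u+2\Delta}$. Lemma~\ref{lem:noise}a), applied to $\calX$ and to the zero subspace, shows that $\EE[1-|\pi'|]$ is negligible. Now
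\[
  p_{\calX'}(y_i)/p_\calX(y_i)=q^j\pi(y_i+\calX')\ge q^j\pi'(y_i+\calX').
\]
A given point of the coset lies in $y_i+\calX'$ with probability $q^{-j}$. By (\ref{eq:contain}), two distinct points both do so with probability at most $q^{-2j}$. The right side thus has mean $|\pi'|$ and variance at most $q^{j-u+2\Delta}\le q^{-\Delta}$. By the inequalities of Markov and Chebyshev, it is at least $1-2/m$ except with negligible probability. As $t\le m$, a union bound gives
\begin{equation}\label{eq:prod}
  \prod_ip_{\calX'}(y_i)\ge\frac19\prod_ip_\calX(y_i)
\end{equation}
with probability $1-o(1)$.

Consequently, for $S$ outside a set of probability $o(1)$, at least half of the possible choices of $\calX'$ satisfy (\ref{eq:prod}). Let $\bar Q$ be the average of $Q_{\calX'}$ over all $k'$-dimensional $\calX'\subseteq\calX$. For such $S$, (\ref{eq:contain}) and $a\le k'$ give
\[
  \bar Q(S)\ge\frac{q^{-aj}}4\cdot\frac12\cdot q^{-ak'}\cdot\frac19\prod_ip_\calX(y_i)=\frac{Q_\calX(S)}{72}.
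\]
Multiplying by $T$, we find that $P_\calX$ is bounded, up to mass $o(1)$, by $72$ times an average of laws $P_{\calX'}$. Each $\calX'$ is covered by $\Lambda_{k'}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $k_0=n-t_h$. Then $k_0\ge a$, and $t_h\le x_0$ implies
\begin{equation}\label{eq:k0}
  (n-k_0)(b-k_0)\le tmh .
\end{equation}
Take $\calX$ of dimension $k$, with $u=mh-\phi(\calX)$, and set
\[
  k'=\min\bigl\{k,\ \max\{a,\lceil k-u+3\Delta\rceil\}\bigr\}.
\]
Then $72\Lambda_{k'}$ covers $\calX$, by Lemma~\ref{lem:dim} if $k'=k$ and by Lemma~\ref{lem:thin} otherwise. If $k'\le k_0$, this function has mass at most $q^{C^*+O(\log m)}$.

Suppose that $k'>k_0$. Then $k>k_0$ and $u\le k-k_0+o(m)$, and we use Lemma~\ref{lem:flat} instead. If $k\ge b$, it gives $R=o(m^2)$. If $k<b$, then $a(b-k)\le k_0(b-k_0)$. Also, by $t\le n$ and (\ref{eq:k0}),
\[
  n(b-k)-tmh+tu\le n(b-k_0)-tmh+o(m^2)\le k_0(b-k_0)+o(m^2).
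\]
So $R\le C^*+o(m^2)$ in either case.

Adding this constant function to $72\sum_{k'\le k_0}\Lambda_{k'}$ yields a function $\Lambda$ that covers every subspace and has $0\le\log|\Lambda|\le C^*+o(m^2)$. By (\ref{eq:dom}),
\begin{equation}\label{eq:cover}
  \max_X\sum_y\bigl(P(y\mid X)-4\Lambda(y)\bigr)^+=o(1).
\end{equation}
Decoding regions are disjoint, so a one-shot code of rate $R$ succeeds with probability at most $4|\Lambda|q^{-R}+o(1)$. This is the strong converse.

For the capacity, let $Q=\frac12(\Lambda/|\Lambda|+q^{-nm})$. By (\ref{eq:cover}), for every input $X$ the event $P(Y\mid X)>8\Lambda(Y)$ has probability $o(1)$. The relative entropy of $P(\cdot\mid X)$ with respect to $Q$ is therefore at most $\log(16|\Lambda|)+o(1)(nm+1)$. Its maximum over $X$ bounds $C_\mu$.
\end{IEEEproof}

\section{The Entropy of Randomly Mixed Errors}\label{sec:entropy}

In this section $\mu$ is admissible. The lower bound on capacity rests on the following statement.

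\begin{proposition}\label{prop:entropy}
Let $k,s,t=\Theta(m)$ satisfy $th/s\to\alpha\in(h,1)$ and $(k+t)/m\to1-\alpha$. Let $G\in\Fq^{s\times k}$, $F\in\Fq^{s\times t}$ and $B\in\Fq^{k\times m}$ be uniform, with $G,F,B,Z$ independent. Then
\[
  H(B,\;GB+FZ)=(k+s)m-o(m^2).
\]
\end{proposition}

Under these hypotheses the total entropy of $G,F,B,Z$ is itself $(k+s)m+o(m^2)$, so the proposition says that almost none of it is lost. To prove it we first construct a short linear code over which the entropy of the noise is evenly spread.

\subsection{An Auxiliary Code}

For independent random vectors, data processing gives
\begin{equation}\label{eq:submod}
  H(S+S'+V)-H(S+S')\le H(S+V)-H(S).
\end{equation}
We also need two published results.
\begin{itemize}
\item \emph{Marton's inequality} \cite{Marton}. A distribution on $\Fq^J$ whose relative entropy with respect to a product distribution is $\eta$ nats can be coupled with that product distribution so that the expected Hamming distance is at most $\sqrt{J\eta}$.
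\item \emph{The entropic polynomial Freiman--Ruzsa theorem} \cite[Thm.~1.3]{GGMT}. Put $d[S;T]=H(S'-T')-\frac12H(S)-\frac12H(T)$, where $S',T'$ are independent copies of $S,T$. If $T$ takes values in a finite abelian group of exponent $p$, then some subgroup $K$ satisfies $d[T;U_K]\le c_0p^3\,d[T;T]$, where $c_0$ is an absolute constant.
\end{itemize}

For $\kappa<1$, call a random vector $S\in\Fq^d$ \emph{$\kappa$-stable} if
\[
  H(S+U_V)-H(S)\ge(1-\kappa)\dim V\quad\text{for every subspace }V\subseteq\Fq^d .
\]

\begin{lemma}\label{lem:few}
Fix $\kappa<1$ and $\delta>0$. Let $z_0,\dots,z_J$ be i.i.d.\ with law $\mu$, and let $v_1,\dots,v_J\in\Fq^d$ with $d\le J$. If $S=\sum_{j=1}^Jz_jv_j$ is $\kappa$-stable, then at most $q^{o(J)}$ vectors $v$ satisfy
\[
  H(S+z_0v)<H(S)+h-\delta .
\]
The bound is uniform in $d$ and $v_1,\dots,v_J$.
\end{lemma}
\begin{IEEEproof}
The displayed condition says that $H(z_0\mid S+z_0v)>\delta$. By Fano's inequality, the best estimate of $z_0$ from $S+z_0v$ then errs with probability bounded away from zero. Define the overlap of two laws as the total mass of their pointwise minimum. The error probability is at most the sum of the pairwise overlaps of the laws of $S+xv$, $x\in\Fq$. Hence, for some $\delta'=\delta'(q,\delta)>0$ and some scalar $c\ne0$, the vector $cv$ lies in
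\[
  \Gamma=\{w:\text{ the laws of $S$ and $S+w$ have overlap at least }\delta'\}.
\]
We have $\Gamma=-\Gamma$, and it suffices to prove that $\log|\Gamma|=o(J)$.

Define the distance between the laws of two random vectors $S',S''$ as the least expected weight of $e\in\Fq^J$, over couplings with $S'-S''=\sum_je_jv_j$. This distance is translation invariant and obeys the triangle inequality. For $w\in\Gamma$, let $\sigma$ be the normalized minimum of the laws of $S$ and $S+w$. Both $\sigma$ and its translate by $-w$ have density at most $1/\delta'$ with respect to the law of $S$. They are therefore images, under $z\mapsto\sum_jz_jv_j$, of laws with density at most $1/\delta'$ with respect to $\mu^{\otimes J}$. By Marton's inequality, both $S$ and $S+w$ are within distance $O(\sqrt J)$ of $\sigma$, and hence of each other.

Let $T_L$ be a sum of $L\le J^{1/4}$ independent uniform elements of $\Gamma$, independent of $S$. Apply the triangle inequality for each value of the summands, and average. This gives a coupling $S+T_L=S'+\sum_je_jv_j$, in which $S'$ has the law of $S$ and $e$ has expected weight $O(J^{3/4})$. Such an $e$ has entropy $o(J)$, so
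\begin{equation}\label{eq:absorb}
  H(S+T_L)\le H(S)+o(J).
\end{equation}

The entropies $H(T_1),H(T_2),H(T_4),\dots$ are nondecreasing and at most $J$. So for some power of two $L\le J^{1/4}$, the variable $T=T_L$ satisfies
\[
  d[T;T]=H(T_{2L})-H(T_L)=O(J/\log J).
\]
Choose an additive subgroup $K$ with $d[T;U_K]=o(J)$. This distance is the mean of the nonnegative quantities $H(T+U_K)-H(U_K)$ and $H(T+U_K)-H(T)$, so both are $o(J)$. From the first,
\[
  \log|\Gamma|\le H(T)\le\log|K|+o(J).
\]
From the second, together with (\ref{eq:submod}) and (\ref{eq:absorb}),
\[
  H(S+U_K)\le H(S+T+U_K)\le H(S+T)+o(J)\le H(S)+o(J).
\]

By admissibility, $\Fq$ has a basis $\{c_i\}$ over its prime field such that each $c_iS$ has the law of $S$. The last bound therefore holds for each $c_iK$. By (\ref{eq:submod}) it also holds for $V=\sum_ic_iK$, which is the $\Fq$-span of $K$. Stability now forces $\dim V=o(J)$, and so $\log|\Gamma|=o(J)$.
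\end{IEEEproof}

For a subspace $\calN\subseteq\Fq^J$ of column vectors, put $\rho(\calN)=H(zN)$, where $z\sim\mu^{\otimes J}$ and the columns of $N$ form a basis of $\calN$.

\begin{lemma}\label{lem:code}
Let $h<\alpha<1$ and $\epsilon>0$. For all large $J$ there is a subspace $\calM\subseteq\Fq^J$ of dimension $\lfloor\alpha J\rfloor$ such that
\[
  \rho(\calN)\ge(h/\alpha)\dim\calN-\epsilon J\quad\text{for every subspace }\calN\subseteq\calM .
\]
\end{lemma}
\begin{IEEEproof}
Put $\kappa=h/\alpha$ and $\delta=\min\{\epsilon,h\}/2$. Call a subspace $\calN$ of dimension $d\le\alpha J$ \emph{bad} if $zN$ is $\kappa$-stable and $\rho(\calN)<\kappa d-\epsilon J$. This does not depend on the basis, and it implies $d>\epsilon J$.

Suppose that $\calM$ violates the conclusion, and let $\calN\subseteq\calM$ minimize $\rho(\calN)-\kappa\dim\calN$. Reducing $zN$ modulo a subspace $V$ amounts to passing to a subspace of $\calN$ of codimension $\dim V$. By minimality,
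\[
  H(zN+U_V)=\dim V+H(zN\bmod V)\ge H(zN)+(1-\kappa)\dim V .
\]
So $\calN$ is bad. It is thus enough to find an $\calM$ with no bad subspace.

We count the basis matrices $N$ of bad $d$-dimensional subspaces by choosing their rows $v_1,\dots,v_J$ in order. By (\ref{eq:submod}), every partial sum of $\sum_jz_jv_j$ is $\kappa$-stable. The entropies of the partial sums are nondecreasing. The number of steps at which the entropy rises by at least $h-\delta$ is therefore at most
\[
  \frac{\kappa d-\epsilon J}{h-\delta}\le\frac d\alpha-\frac{\epsilon J}2 .
\]
There are at most $2^J$ ways to place these steps, and at most $q^d$ choices of $v_j$ at each. At any other step Lemma~\ref{lem:few} leaves $q^{o(J)}$ choices. Each subspace has more than $q^{d^2}/4$ bases, so there are at most $q^{d(d/\alpha-d-\epsilon J/2)+o(J^2)}$ bad subspaces of dimension $d$.

By (\ref{eq:contain}), a uniformly chosen $\calM$ contains any one of them with probability at most $q^{-d(1-\alpha)J}$. Since $d/\alpha-d\le(1-\alpha)J$ and $d>\epsilon J$, the expected number of bad subspaces of $\calM$ is at most $q^{-\epsilon^2J^2/2+o(J^2)}<1$.
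\end{IEEEproof}

\subsection{Learning the Mixing Matrix}

We now show that the pair $(B,\,GB+FZ)$ nearly determines $E=\mat{G&F}$. The idea is that $J$ observed columns are worth about as much as being told $(1-\alpha)J$ columns of $E$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:entropy}]
\emph{Step 1: a hashing bound.} Let $M$ be a fixed $J\times J'$ matrix of rank $J'$ with column space $\calM$. Let $Z_0,Z_0'$ be independent $t\times J$ matrices with i.i.d.\ entries of law $\mu$. We argue as in the leftover hash lemma \cite{ILL}. If $\calN$ is the kernel of $Z_0-Z_0'$ on $\calM$, then $FZ_0M=FZ_0'M$ with probability $q^{-s(J'-\dim\calN)}$ over $F$. Jensen's inequality gives
\[
  H(FZ_0M\mid F)\ge\EE\Bigl[-\log\sum_{\calN\subseteq\calM}q^{-s(J'-\dim\calN)}P[Z_0'N=Z_0N\mid Z_0]\Bigr].
\]
The number of terms is fixed, and $-\log P[Z_0'N=Z_0N\mid Z_0]$ is a sum of $t$ bounded i.i.d.\ variables with mean $\rho(\calN)$. Hence
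\begin{equation}\label{eq:hash}
  H(FZ_0M\mid F)\ge\min_{\calN\subseteq\calM}\{t\rho(\calN)+s(J'-\dim\calN)\}-o(m).
\end{equation}
Taking $J=J'=1$ and summing over the columns of $Z$, we get
\begin{equation}\label{eq:lossless}
  H(FZ\mid F)=tmh-o(m^2).
\end{equation}

From now on fix $\epsilon>0$ and a large $J\ge1/\epsilon$, and take $\calM$ from Lemma~\ref{lem:code}, so that $J'=\lfloor\alpha J\rfloor$. We have $s=th/\alpha+o(m)$, and $s\le t$ for large $m$. Thus (\ref{eq:hash}) gives
\begin{equation}\label{eq:hash2}
  H(FZ_0M\mid F)\ge sJ'-\epsilon Jt-o(m)\ge Jth-2\epsilon Jt-o(m).
\end{equation}

\emph{Step 2: a recursion.} Cut $\mat{B\\ Z}$ into $\ell=\lfloor m/J\rfloor$ blocks $W_i=\mat{B_i\\ Z_i}$ of $J$ columns, ignoring any remainder, and put $O_i=(B_i,EW_i)$. Let $E_{>j}$ consist of the columns of $E$ after the $j$th, and define
\[
  \Sigma(i,j)=H(E\mid O_1,\dots,O_i,E_{>j})\le sj .
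\]
Let $r=J-J'$ and $L=\lceil\sqrt m\rceil$. We claim that, uniformly for $0\le i<\ell$ and $Lr\le j\le k+t$,
\begin{equation}\label{eq:rec}
  \Sigma(i+1,j)\le\Bigl(1-\frac1L\Bigr)\Sigma(i,j)+\frac1L\Sigma(i,j-Lr)+2\epsilon Jt+o(m).
\end{equation}

Write $\Theta=(O_1,\dots,O_i,E_{>j})$ and $W=W_{i+1}$. The block $W$ is independent of $(E,\Theta)$. For a fixed matrix $w$, let $\psi(w)=H(Ew\mid EwM,\Theta)$, which lies in $[0,Js]$. Then
\begin{align}
  \Sigma(i,j)-\Sigma(i+1,j)&=I(E;EW\mid B_{i+1},\Theta)\nonumber\\
  &\ge H(EW\mid B_{i+1},\Theta)-Jth\nonumber\\
  &\ge H(EWM\mid B_{i+1},\Theta,E)+H(EW\mid EWM,W,\Theta)-Jth\nonumber\\
  &\ge\EE\,\psi(W)-2\epsilon Jt-o(m),\label{eq:gain}
\end{align}
where the last step is (\ref{eq:hash2}).

Choose an $r\times J$ matrix $\Pi$ of rank $r$ with $\Pi M=0$. Partition $\{j-Lr+1,\dots,j\}$ into $L$ sets of size $r$. For each such set $I$, let $E_I$ be the corresponding columns of $E$. Let $\Pi_I$ be the $(k+t)\times J$ matrix that equals $\Pi$ in the rows $I$ and is zero elsewhere. Since $E(w+\Pi_I)M=EwM$ and $E_I\Pi$ determines $E_I$,
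\[
  \psi(w+\Pi_I)=H(Ew+E_I\Pi\mid EwM,\Theta)\ge H(E_I\mid Ew,\Theta).
\]

Now let $I$ be uniform among the $L$ sets. Because $\mu$ has full support, the likelihood ratio of $W+\Pi_I$ with respect to $W$ is an average of $L$ independent variables, each of mean $1$ and bounded by $(\max\mu/\min\mu)^{rJ}$. The two laws are therefore within total variation $O(L^{-1/2})$. It follows that
\begin{align*}
  \EE\,\psi(W)&\ge\frac1L\sum_IH(E_I\mid EW,W,\Theta)-o(m)\\
  &\ge\frac1L\bigl[H((E_I)_I\mid\Theta)-Js\bigr]-o(m)\\
  &=\frac1L\bigl[\Sigma(i,j)-\Sigma(i,j-Lr)\bigr]-o(m).
\end{align*}
The second line uses subadditivity and the fact that $EW$ has $Js$ entries. The third is the chain rule. Combined with (\ref{eq:gain}), this proves (\ref{eq:rec}).

\emph{Step 3: solving the recursion.} Iterate (\ref{eq:rec}) from $\Sigma(\ell,k+t)$ until $i=0$ or $j<Lr$, and then use $\Sigma(i,j)\le sj$. With $\xi$ binomial with parameters $\ell$ and $1/L$, we obtain
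\[
  \Sigma(\ell,k+t)\le s\,\EE(k+t-Lr\xi)^++sLr+2\epsilon tm+o(m^2).
\]
The variable $Lr\xi$ has mean $r\ell\ge(1-\alpha)(m-J)=k+t-o(m)$ and standard deviation $O(m^{3/4})$. The first two terms are thus $o(m^2)$. As $\epsilon$ was arbitrary, $H(E\mid B,GB+FZ)=o(m^2)$. Finally, by (\ref{eq:lossless}),
\begin{align*}
  H(B,GB+FZ)&=H(B,GB+FZ\mid E)+H(E)-o(m^2)\\
  &=km+tmh+s(k+t)-o(m^2).
\end{align*}
Up to $o(m^2)$, we have $tmh=\alpha sm$ and $s(k+t)=(1-\alpha)sm$. This completes the proof.
\end{IEEEproof}

\section{Capacity-Achieving Codes}\label{sec:codes}

We now prove part 2 of Theorem~\ref{thm:main}. It suffices to produce the codes, since Fano's inequality then gives $C_\mu\ge C^*-o(m^2)$. There are two cases.

\subsection{Error Trapping}\label{ssec:trap}

Suppose that $h\ge1-\lambda$ or $\lambda(2-\tau)\ge1$. Then $C^*=g(a)+o(m^2)$. We check that the error-trapping scheme of \cite{SKK}, with the input rank chosen as in \cite{BC2}, attains $g(a)-o(m^2)$ for any full-support $\mu$.

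Let $v=t+\Delta$ and $k=\lfloor\min\{a,b/2\}\rfloor-\Delta$. If $k\le0$, then $g(a)=o(m^2)$ and there is nothing to prove. Otherwise send a data matrix $B\in\Fq^{k\times(m-v-k)}$ as
\[
  X=\mat{0_{(n-k)\times v}&0&0\\ 0_{k\times v}&I_k&B}.
\]
We have $\row{Y}=\row{X+A^{-1}DZ}$, with $A^{-1}D$ uniform on $\calT_{n\times t}$. Since $n-k\ge t+\Delta$, the top $n-k$ rows of $A^{-1}D$ have rank $t$ with probability $1-o(1)$. So do the first $v$ columns of $Z$, by the proof of Lemma~\ref{lem:noise}b). When both events occur, $\row{Y}=\row{X}+\row{Z}$, and $\row{X}$ is the set of vectors in $\row{Y}$ that vanish on the first $v$ coordinates. Gaussian elimination recovers $B$. The rate is $k(m-v-k)=g(a)-o(m^2)$.

\subsection{Codes below the Entropy Threshold}

Suppose that $h<1-\lambda$, that $\lambda(2-\tau)<1$, and that $\mu$ is admissible. Then $t_h=x_0$ for large $m$, and $\lim t_h/t<1$. Put
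\[
  k=\lfloor k^*\rfloor,\qquad s=\Bigl\lfloor\frac{tmh}{b-k^*}\Bigr\rfloor,\qquad n'=k+s,\qquad\alpha=\lim\frac{b-k^*}m .
\]
From $k^*\le n-t_h$ we get $s\le t_h$, and so $n'\le n$. Also $th/s\to\alpha<1$, and $\lim s/t<1$ gives $\alpha>h$. The hypotheses of Proposition~\ref{prop:entropy} are therefore met.

The transmitter sends $X=\mat{B\\ 0}$ with $B\in\Fq^{k\times m}$. The receiver keeps only the first $n'$ rows of the output, which have the form
\[
  Y'=A'B+D'Z .
\]
The joint law of $A'\in\Fq^{n'\times k}$ and $D'\in\Fq^{n'\times t}$ is at most $16$ times the uniform law. At the cost of a factor $16$ in the error probability, we may assume that it is uniform.

Let $B$ be uniform. With probability $1-o(1)$, the matrix $A'$ has rank $k$. Conditioned on this event we can write
\[
  A'=T\mat{I\\ G},\qquad D'=T\mat{F_1\\ GF_1+F},
\]
where $T\in\calT_{n'\times n'}$ and the unrestricted matrices $G,F_1,F$ are uniform and independent. Then
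\[
  T^{-1}Y'=\mat{\tilde B\\ G\tilde B+FZ},\qquad\tilde B=B+F_1Z,
\]
and $\tilde B$ is uniform and independent of $(T,G,F,Z)$. Conditioning on $T$ and applying Proposition~\ref{prop:entropy}, we get $H(Y')=n'm-o(m^2)$.

The variable $\log P(Y')+n'm$ thus has mean $o(m^2)$. It is less than $-x$ with probability at most $q^{-x}$, so it is $o(m^2)$ in probability. On the other hand, $P(Y'\mid B)$ is at least the probability of the realized triple $(A',D',Z)$. By the law of large numbers, this is $q^{-n'(k+t)-tmh+o(m^2)}$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
\[
  \log\frac{P(Y'\mid B)}{P(Y')}\ge n'(b-k)-tmh-o(m^2)=k(b-k)-o(m^2)=C^*-o(m^2).
\]
By Shannon's random coding bound \cite{Sha}, some one-shot code of rate $R$ has error probability at most $q^{-m}$ plus the probability that the left side is at most $R+m$. A suitable $R=C^*-o(m^2)$ makes both terms vanish. This completes the proof of Theorem~\ref{thm:main}.

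\section{Extensions}\label{sec:ext}

\subsection{Other Transfer Matrices}

Let $(A,D)$ have any joint law on $\calT_{n\times n}\times\calT_{n\times t}$, independent of $(X,Z)$. Following the randomization idea of \cite[Sec.~VI]{SKK}, let the source and the destination multiply on the left by independent uniform invertible matrices $T_1$ and $T_2$. Then $T_2AT_1$ and $T_2D$ are independent and uniform, so the resulting channel is the $\mu$-AMMC. The rates in part 2 of Theorem~\ref{thm:main} therefore remain achievable.

\subsection{Codes of Polynomial Complexity}

Error trapping is efficient, but our codes below the threshold are not. We show that this is unavoidable under a standard kind of hardness assumption.

Let $r=\lfloor\theta t/2\rfloor$. Let $B\in\Fq^{r\times m}$, $x\in\Fq^r$ and $y\in\Fq^m$ be uniform, and let $z\sim\nu$, all independent. The \emph{LPN assumption for $\mu$} states that circuits of size polynomial in $m$ distinguish $(B,xB+z)$ from $(B,y)$ with advantage only $m^{-\omega(1)}$. For $q=2$ this is the decisional problem of learning parity with noise \cite{BFKL}, with constant noise rate and linearly many samples. Reductions from problems of this kind to versions with sparse coefficient matrices are known (see, e.g., \cite{JLS}). Ours is in a similar spirit.

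\begin{proposition}\label{prop:lpn}
Let $\mu$ have full support, and assume (\ref{eq:regime}) and the LPN assumption for $\mu$. Consider codes for the $\mu$-AMMC whose block length, encoder circuit size and decoder circuit size are polynomial in $m$. If their error probability tends to $0$, then their rate per channel use is at most $g(n-t)+o(m^2)$.
\end{proposition}
\begin{IEEEproof}
Replace the error packets by uniform vectors, one at a time, across all channel uses. We show that each replacement changes the error probability by $m^{-\omega(1)}$.

Consider the channel use that contains the packet being replaced. Given a challenge $(B,y')$, we generate the matrix $Z^-$ of its other $t-1$ error packets as follows. Choose $N\in\Fq^{r\times(t-1)}$ uniformly. Mark every entry of the rows already replaced, and mark each other entry independently with probability $\theta$. Draw the unmarked entries from the residual law of $\mu$. Choose the marked entries uniformly among the solutions of $NZ^-=B$, which is one linear system for each column.

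Except with probability $e^{-\Omega(m)}$, each of these systems has rank $r$ in the marked entries. In that case the marked entries are independent and uniform, because $B$ is uniform. So $Z^-$ has the required law, up to an exponentially small error.

Use $y'$ as the remaining error packet. If $y'$ is uniform, we have the channel after the replacement. If $y'=xB+z=xNZ^-+z$, then the error matrix differs from the one with row $z$ by an invertible row operation. This operation is absorbed by the uniform matrix $D$, so we have the channel before the replacement. A circuit that encodes a random message, simulates all channel uses and checks the decoder's answer is thus an LPN distinguisher. Its advantage is the change in error probability, up to an exponentially small term.

There are polynomially many replacements, so the code also has vanishing error probability when all error symbols are uniform. For that channel $t_h=t$. Fano's inequality and part 1 of Theorem~\ref{thm:main} give the result.
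\end{IEEEproof}

Under the assumption, the scheme of Section~\ref{ssec:trap} is therefore optimal at leading order among efficient codes, even where Corollary~\ref{cor:threshold} shows that the capacity is strictly larger.

\section{Conclusions}\label{sec:conc}

For i.i.d.\ error symbols with an admissible full-support law, the infinite-rank capacity of the matrix channel depends on that law only through its entropy. The formula for uniform errors persists down to $h=1-\lambda$. Below this value the number of spare rows needed falls from $t$ to $t_h$, and one-shot codes still achieve capacity. In this model, the two questions of \cite{SKK} about low-weight errors thus have opposite answers: one-shot codes suffice, but, conditionally on LPN, codes of polynomial complexity cannot realize any leading-order gain.

We leave the following questions open.
\begin{itemize}
\item For inadmissible laws over non-prime fields, we have not determined the capacity when $h<1-\lambda$ and $\lambda(2-\tau)<1$. Admissibility enters only in the last paragraph of the proof of Lemma~\ref{lem:few}.
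\item Our proofs use the independence of the error symbols. Packets of exactly prescribed weight, and burst errors, need further arguments.
\item Proposition~\ref{prop:lpn} concerns $t$ proportional to $m$. It would be useful to know how small $t$ must be for efficient codes to benefit from low error entropy.
\end{itemize}

\end{document}
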